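\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\P{\mathbb{P}} \def\S{\mathbb{S}}
\def\<{\langle} \def\>{\rangle}
\def\bx{{\boldsymbol x}} \def\by{{\boldsymbol y}} \def\bz{{\boldsymbol z}}
\def\bk{{\boldsymbol k}} \def\bs{{\boldsymbol s}} \def\be{{\boldsymbol e}}
\def\bp{{\boldsymbol p}} \def\bu{{\boldsymbol u}} \def\ba{{\boldsymbol a}}
\def\bfeta{{\boldsymbol \eta}} \def\id{{\mathbf I}}
\def\bH{{\boldsymbol H}} \def\bA{{\boldsymbol A}} \def\bG{{\boldsymbol G}}
\def\cA{\mathcal{A}} \def\cE{\mathcal{E}} \def\cH{\mathcal{H}}
\def\cQ{\mathcal{Q}} \def\cS{\mathcal{S}} \def\cX{\mathcal{X}}
\def\proj{{\mathsf P}} \def\Tr{{\rm Tr}} \def\deff{d_{\rm eff}} \def\KRR{{\rm KRR}}
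\def\oP{o_{d,\P}} \def\OP{O_{d,\P}}

\title{Do We Need Random Matrices to Know\\ What Kernel Ridge Regression Learns?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghorbani, Mei, Misiakiewicz and Montanari showed that, for anisotropic covariates on a product of
high-dimensional spheres, kernel ridge regression (KRR) recovers an explicit polynomial part of the
target function and nothing else. Their proof, like its later simplifications, rests on an operator
norm estimate for the high-frequency part of the kernel matrix.

Is this estimate needed? We give a short proof that does without it, and without any matrix
concentration inequality. It consists of one pass of Gram--Schmidt through the sample, a Rademacher
bound, and an orthogonal projection. We obtain their general theorem on KRR, including the ridgeless
case, with the logarithmic and polynomial margins on the sample size removed. The version they state
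for spiked covariates turns out to be false when the sample size is of the order of certain powers of
the dimension. We identify these powers and prove that version in all other cases.
\end{abstract}

\tableofcontents

\section{Introduction}

We observe i.i.d.\ pairs $(y_i,\bx_i)_{i\le n}$ with $y_i=f_*(\bx_i)+\varepsilon_i$, where
$\varepsilon_i\sim{\sf N}(0,\tau^2)$ is independent of $\bx_i$, and want to estimate $f_*\in L^2$. The
covariates lie in a set $\cX$ of vectors of common norm $R$. For a positive semidefinite kernel
$K(\bx,\bx')=h_d(\<\bx,\bx'\>/R^2)$ and $\lambda\ge0$, kernel ridge regression returns
\begin{equation}\label{eq:krr}
\hat f=\sum_{i=1}^n\hat a_iK(\bx_i,\cdot\,),\qquad \hat\ba=(\bH+\lambda\id_n)^{-1}\by,\qquad
\bH=(K(\bx_i,\bx_j))_{i,j\le n}.
\end{equation}
Its test error is $R_\KRR=\|f_*-\hat f\|_{L^2}^2$.

The main theorem of Ghorbani, Mei, Misiakiewicz and Montanari \cite{GMMM20} determines this error when
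$\cX$ is a product of spheres. It appears there as Theorem 1, for the spiked covariates model, and in
general form as Theorem 5. It says that polynomials of degree $\ell$ in the signal covariates are learnt
from $\deff^\ell$ samples, where the effective dimension $\deff$ decreases as the covariates concentrate
near the signal subspace.

The hard step in its proof is to show that the high-frequency part of $\bH$ is close to a multiple of
the identity in operator norm. This was first done by the moment method \cite{GMMM21,GMMM20}, and later
by decoupling and matrix concentration \cite{MMM22,KRM25}. Such an estimate describes the inverse
matrix on all vectors, whereas \eqref{eq:krr} applies it to just one.

Is it easier to follow that one vector?

\subsection{Overview}

Take $\lambda=0$ for this discussion. Split the feature vector of $\bx_i$ into a low-frequency part
$\phi_i$ and a high-frequency part $\psi_i$. Let $g$ be the low-frequency part of $f_*$, and let
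$e_i=y_i-g(\bx_i)$. The proof has two ingredients.

\emph{$(1)$ High frequencies interpolate the residuals as if they were orthogonal.}
Solve the equations $\<W,\psi_i\>=e_i$ one at a time. At each step, $\|W\|^2$ grows by the squared
prediction error at the new point, divided by the squared distance from $\psi_i$ to the span of its
predecessors. The new point is independent of the past, so both quantities are easy to estimate. It
follows that $W$ is close to $\sum_ie_i\psi_i/\|\psi_i\|^2$.

\emph{$(2)$ A function that vanishes on the sample is small.}
Its $L^2$ norm is at most of order $n^{-1/2}$ times its norm in the reproducing kernel Hilbert space
(RKHS). This follows from the usual Rademacher bound, applied to the absolute loss.

Both $g+W$ and $\hat f$ interpolate the data, so $(2)$ applies to their difference. By $(1)$ and
orthogonality, this difference has RKHS norm $o(\sqrt n)$. Since $W$ is negligible in $L^2$, we get
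$\hat f\approx g$.

\subsection{Notations and outline}

All limits are taken as $d\to\infty$, and $n,\lambda,\tau,f_*$ may depend on $d$. We use $O_d$, $o_d$,
$\omega_d$ in the usual sense, and $\OP$, $\oP$ for bounds in probability. Positive constants $c,C$ do
not depend on $d$ and may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. An event
holds with high probability if its probability tends to one.

Section \ref{sec:results} states the result for spiked covariates, and Section \ref{sec:discussion}
compares the proof with earlier ones. Appendix \ref{app:background} lists the classical facts that we
use. Appendix \ref{app:general} states the general theorem and reduces both risk formulas to one
proposition, which is proved in Appendix \ref{app:proof}. Appendix \ref{app:eig} computes the
eigenvalues of the kernel, and Appendix \ref{app:peak} treats the exceptional sample sizes. No result
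of \cite{GMMM20} is used. Its companion theorems on the approximation error of finite-width models are
not considered here.

\section{Rigorous results for kernel ridge regression}\label{sec:results}

\subsection{Spiked covariates and inner-product kernels}

Fix $\eta\in(0,1)$ and $\kappa>0$, and set $d_0=\lfloor d^\eta\rfloor$, $r=d^{\kappa/2}$. After a
rotation, which does not affect KRR, the spiked covariates model of \cite{GMMM20} reads
\[
\bx=(\bz_0,\bz_1)\sim{\rm Unif}(\cX),\qquad
\cX=\S^{d_0-1}(r\sqrt{d_0})\times\S^{d-d_0-1}(\sqrt{d-d_0}),\qquad f_*(\bx)=\varphi(\bz_0).
\]
Here $\bz_0$ and $\bz_1$ are the signal and the noise covariates, and $R^2=r^2d_0+d-d_0$. We divide
inner products by $R^2$, as in \cite[Appendix C]{GMMM20}, so that the argument of $h_d$ lies in
$[-1,1]$.

\begin{assumption}[Level $\ell$]\label{ass}
The function $h_d:[-1,1]\to\R$ is continuous, and $K$ is positive semidefinite on $\cX$. There is a
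fixed integer $j_*>\ell$ such that, for all large $d$:
\begin{itemize}
\item[$(a)$] $h_d(1)\le C$, and $h_d(1)-h_d(t)\le C(1-t)$ for all $t\in[-1,1]$;
\item[$(b)$] $h_d^{(j)}(0)\ge c$ for $j=0,\dots,\ell$ and for $j=j_*$.
\end{itemize}
\end{assumption}

The derivatives in $(b)$ exist automatically (Lemma \ref{lem:smooth}). The assumption covers the kernels
of \cite[Theorem 1]{GMMM20}, where $h_d=h$ is a fixed smooth positive semidefinite function with
$h^{(j)}(0)>0$ for all $j\le\ell$ and for some $j>\ell$.

\subsection{The test error}

Let $\proj_{>\ell}$ be the projection in $L^2$ onto the orthogonal complement of the polynomials of
degree at most $\ell$. Define the effective dimension and a set of exceptional exponents by
\[
\deff=d^{\max(\eta,1-\kappa)},\qquad
\cA=\begin{cases}
\emptyset&\text{if }\eta+\kappa>1,\\
\{j\eta+k:\ j\ge0,\ k\ge1\text{ integers}\}&\text{if }\eta+\kappa=1,\\
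\{1,2,3,\dots\}&\text{if }\eta+\kappa<1.
\end{cases}
\]

\begin{theorem}[Spiked covariates]\label{thm:spiked}
Fix an integer $\ell\ge0$ and let Assumption \ref{ass} hold at level $\ell$. Let
$\omega_d(\deff^\ell)\le n\le o_d(\deff^{\ell+1})$ and $0\le\lambda=O_d(1)$.
\begin{itemize}
\item[$(a)$] If $|\log(n/d^a)|\to\infty$ for every $a\in\cA$, then
\begin{equation}\label{eq:spiked}
\big|R_\KRR-\|\proj_{>\ell}f_*\|_{L^2}^2\big|\le\oP(1)\cdot(\|f_*\|_{L^2}^2+\tau^2).
\end{equation}
\item[$(b)$] Otherwise, \eqref{eq:spiked} fails for $f_*=0$ and $\tau=1$.
\end{itemize}
\end{theorem}

In \cite[Theorem 1]{GMMM20}, formula \eqref{eq:spiked} is stated in the narrower range
$\omega_d(\deff^\ell\log\deff)\le n\le\deff^{\ell+1-\delta}$, but without the condition involving $\cA$.
By part $(b)$, this condition cannot be omitted. Part $(a)$ therefore proves that statement for every
sequence of sample sizes for which it is true.

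For a concrete exception, take $\eta=0.4$, $\kappa=0.3$, $\ell=1$, $n=d$ and $h=\exp$, so that
$\deff=d^{0.7}$. Then KRR fits a constant fraction of the label noise with linear functions of the
noise covariates. The same happens if inner products are divided by $d$, since $h_d(t)=\exp(tR^2/d)$
also satisfies Assumption \ref{ass} in this example. The general theorem \cite[Theorem 5]{GMMM20}
excludes such sample sizes and needs no correction. It is contained in Theorem \ref{thm:general}
below.

\section{Discussion}\label{sec:discussion}

The proof in \cite{GMMM20} extends the isotropic analysis of \cite{GMMM21}. It bounds Gram matrices of
Gegenbauer polynomials by counting multigraphs, and makes this bound uniform in the degree. It then
controls the low frequencies by the matrix Bernstein inequality, derives two resolvent approximations,
and estimates five terms in an expansion of the risk.

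Later work shortened parts of this scheme. Mei, Misiakiewicz and Montanari \cite{MMM22} replaced the
counting by decoupling and matrix concentration. The shortest derivation of the Gram matrix bound that
we know is due to Kaushik, Romberg and Muthukumar \cite{KRM25}, and combines decoupling with the
noncommutative Khintchine inequality. McRae et al.\ \cite{MKDM22} give a short passage from
two-sided spectral bounds to risk bounds, for low-frequency targets. Control of the spectrum of the
high-frequency Gram matrix also underlies the deterministic equivalents of \cite{MS24}, and the risk
bounds of \cite{GLS24}, which cover $d^\ell\lesssim n\lesssim d^{\ell+1}$.

The present proof removes this step altogether, together with the matrix Bernstein inequality and the
resolvent calculations. It looks only at the Cholesky pivots of the high-frequency Gram matrix, and
each pivot is a Lipschitz function of one fresh sample. The margins on $n$ disappear because no
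logarithm is lost along the way. In exchange, we obtain no approximation of the kernel matrix itself,
and no formula for the risk at the exceptional sample sizes.

Several of the ideas are borrowed. The division into low frequencies that learn and high frequencies
that absorb noise is from \cite{GMMM21,BLLT20}. The formula for the growth of the norm of an
interpolant is classical; Liang and Recht \cite{LR21} use it to prove mistake bounds. Estimating the
distance from a random vector to the span of the previous ones is a standard device, see \cite{TV06}.
Combining the norm of an interpolant of the noise with a uniform bound over a ball is the approach of
\cite{CLG22,KZSS21}, and Lemma \ref{lem:null} is a simple instance of the small-ball method
\cite{Men15}. Lemma \ref{lem:smooth} is a crude, uniform version of a theorem of Ziegel \cite{Zie14}.
Peaks of the risk at $n\asymp d^k$ are well known for isotropic covariates \cite{LRZ20,Mis22}, and
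Theorem \ref{thm:spiked}$(b)$ is the same phenomenon for the noise covariates. To our knowledge, the
new points are the recursion in Lemma \ref{lem:absorb}, which identifies the interpolant of the
residuals, and its use in Eq.~\eqref{eq:energy} to obtain the exact risk.

\begin{thebibliography}{GMMM21}
\small
\bibitem[AH12]{AH12} K. Atkinson and W. Han, \emph{Spherical harmonics and approximations on the unit
sphere: an introduction}, Lecture Notes in Math. 2044, Springer, 2012.
\bibitem[Bec92]{Bec92} W. Beckner, \emph{Sobolev inequalities, the Poisson semigroup, and analysis on
the sphere $S^n$}, Proc. Natl. Acad. Sci. 89 (1992).
\bibitem[BLLT20]{BLLT20} P. Bartlett, P. Long, G. Lugosi, and A. Tsigler, \emph{Benign overfitting in
linear regression}, Proc. Natl. Acad. Sci. 117 (2020).
\bibitem[CLG22]{CLG22} G. Chinot, M. L\"offler, and S. van de Geer, \emph{On the robustness of minimum
norm interpolators and regularized empirical risk minimizers}, arXiv:2012.00807.
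\bibitem[GLS24]{GLS24} G. Gavrilopoulos, G. Lecu\'e, and Z. Shang, \emph{A geometrical analysis of
kernel ridge regression and its applications}, arXiv:2404.07709.
\bibitem[GMMM20]{GMMM20} B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, \emph{When do neural
networks outperform kernel methods?}, arXiv:2006.13409.
\bibitem[GMMM21]{GMMM21} B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, \emph{Linearized
two-layers neural networks in high dimension}, Ann. Statist. 49 (2021).
\bibitem[KRM25]{KRM25} C. Kaushik, J. Romberg, and V. Muthukumar, \emph{A general technique for
approximating high-dimensional empirical kernel matrices}, arXiv:2511.03892.
\bibitem[KZSS21]{KZSS21} F. Koehler, L. Zhou, D. Sutherland, and N. Srebro, \emph{Uniform convergence
of interpolators: Gaussian width, norm bounds, and benign overfitting}, arXiv:2106.09276.
\bibitem[Led01]{Led01} M. Ledoux, \emph{The concentration of measure phenomenon}, AMS, 2001.
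\bibitem[LR21]{LR21} T. Liang and B. Recht, \emph{Interpolating classifiers make few mistakes},
arXiv:2101.11815.
\bibitem[LRZ20]{LRZ20} T. Liang, A. Rakhlin, and X. Zhai, \emph{On the multiple descent of minimum-norm
interpolants and restricted lower isometry of kernels}, arXiv:1908.10292.
\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand, \emph{Probability in Banach spaces}, Springer, 1991.
\bibitem[Men15]{Men15} S. Mendelson, \emph{Learning without concentration}, J. ACM 62 (2015).
\bibitem[Mis22]{Mis22} T. Misiakiewicz, \emph{Spectrum of inner-product kernel matrices in the
polynomial regime and multiple descent phenomenon in kernel ridge regression}, arXiv:2204.10425.
\bibitem[MKDM22]{MKDM22} A. McRae, S. Karnik, M. Davenport, and V. Muthukumar, \emph{Harmless
interpolation in regression and classification with structured features}, arXiv:2111.05198.
\bibitem[MMM22]{MMM22} S. Mei, T. Misiakiewicz, and A. Montanari, \emph{Generalization error of random
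features and kernel methods: hypercontractivity and kernel matrix concentration}, arXiv:2101.10588.
\bibitem[MS24]{MS24} T. Misiakiewicz and B. Saeed, \emph{A non-asymptotic theory of kernel ridge
regression: deterministic equivalents, test error, and GCV estimator}, arXiv:2403.08938.
\bibitem[TV06]{TV06} T. Tao and V. Vu, \emph{On random $\pm1$ matrices: singularity and determinant},
Random Structures Algorithms 28 (2006).
\bibitem[Zie14]{Zie14} J. Ziegel, \emph{Convolution roots and differentiability of isotropic positive
definite functions on spheres}, arXiv:1201.5833.
\end{thebibliography}

\appendix

\section{Technical background on products of spheres}\label{app:background}

Fix $Q\ge1$, and give $\cX=\prod_{q\le Q}\S^{d_q-1}(r_q)$ the uniform probability measure. Set
$R^2=\sum_qr_q^2$, $\rho_q=r_q^2/R^2$ and $d_{\min}=\min_qd_q$. Then
$\<\bx,\bx'\>/R^2=\sum_q\rho_qt_q$, where $t_q$ is the cosine of the angle between the $q$-th components
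of $\bx$ and $\bx'$.

\subsection{Spherical harmonics and Gegenbauer polynomials}

The facts on a single sphere can be found in \cite[Chapter 2]{AH12}. Let $G^{(m)}_k$ be the Gegenbauer
polynomial of degree $k$ for $\S^{m-1}$, normalized so that $|G^{(m)}_k|\le G^{(m)}_k(1)=1$ on
$[-1,1]$. Let $\nu_m$ be the law of one coordinate of a uniform unit vector in $\R^m$. Its density is
proportional to $(1-t^2)^{(m-3)/2}$. For $F\in C^k([-1,1])$ and $m\ge3$, the formulas of Rodrigues and
Laplace read
\begin{align}
\int F\,G^{(m)}_k\,{\rm d}\nu_m&=\frac{1}{m(m+2)\cdots(m+2k-2)}\int F^{(k)}\,{\rm d}\nu_{m+2k},
\label{eq:rodrigues}\\
G^{(m)}_k(t)&=\int\big(t+{\rm i}\,\zeta\sqrt{1-t^2}\big)^k\,\nu_{m-1}({\rm d}\zeta).\label{eq:laplace}
\end{align}

For $\bk\in\mathbb Z_{\ge0}^Q$, write $|\bk|=\sum_qk_q$, and let $V_\bk$ be the tensor product of the
spaces of spherical harmonics of degrees $k_1,\dots,k_Q$. These spaces decompose $L^2$ orthogonally, and
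those with $|\bk|\le\ell$ span the polynomials of degree at most $\ell$. The dimension $B_\bk$ of
$V_\bk$ is nondecreasing in each $k_q$, and $B_\bk\asymp\prod_qd_q^{k_q}$ for fixed $\bk$. The projection
$\proj_\bk$ onto $V_\bk$ has kernel $\Pi_\bk(\bx,\bx')=B_\bk\prod_qG^{(d_q)}_{k_q}(t_q)$, so that
$\|\Pi_\bk(\bx,\cdot\,)\|_{L^2}^2=\Pi_\bk(\bx,\bx)=B_\bk$. We write
$\proj_\cQ=\sum_{\bk\in\cQ}\proj_\bk$.

By the Funk--Hecke formula and Mercer's theorem,
\begin{equation}\label{eq:mercer}
K=\sum_\bk\lambda_\bk\Pi_\bk,\qquad
\lambda_\bk=\E\Big[h_d\Big(\sum_q\rho_qt_q\Big)\prod_qG^{(d_q)}_{k_q}(t_q)\Big]\ge0,\qquad
\sum_\bk\lambda_\bk B_\bk=h_d(1),
\end{equation}
with independent $t_q\sim\nu_{d_q}$. The RKHS $\cH$ of $K$ has norm
$\|u\|_\cH^2=\sum_\bk\|\proj_\bk u\|_{L^2}^2/\lambda_\bk$, with the convention $0/0=0$. In particular,
$\proj_\cQ$ is also an orthogonal projection in $\cH$.

\subsection{Three classical inequalities}

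\emph{Concentration} \cite[Chapter 5]{Led01}. If $|F(\bx)-F(\bx')|\le\|\bx-\bx'\|_2/R$ on $\cX$, then
\begin{equation}\label{eq:levy}
\P(F\ge\E F+t)\le\exp(-c\,d_{\min}t^2),\qquad t\ge0.
\end{equation}

\emph{Hypercontractivity} \cite{Bec92}. A spherical harmonic $u$ of degree $k$ satisfies
$\|u\|_{L^4}\le3^{k/2}\|u\|_{L^2}$. By Minkowski's inequality, this extends to $V_\bk$ with constant
$3^{|\bk|/2}$. Summing over $|\bk|\le\ell$ and using $\|u\|_{L^2}^3\le\|u\|_{L^1}\|u\|_{L^4}^2$, we get
\begin{equation}\label{eq:hyper}
\|u\|_{L^2}\le C_{\ell,Q}\|u\|_{L^1}\qquad\text{for every polynomial $u$ of degree at most $\ell$.}
\end{equation}

\emph{Symmetrization and contraction} \cite[Lemma 6.3 and Theorem 4.12]{LT91}. With independent uniform
signs $\varsigma_i$,
\begin{equation}\label{eq:rademacher}
\E\sup_{\|u\|_\cH\le1}\Big|\|u\|_{L^1}-\frac1n\sum_{i=1}^n|u(\bx_i)|\Big|
\le\frac4n\,\E\Big\|\sum_{i=1}^n\varsigma_iK(\bx_i,\cdot\,)\Big\|_\cH\le4\sqrt{\frac{h_d(1)}n}.
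\end{equation}

\section{General framework}\label{app:general}

\subsection{Setup and general theorem}

Fix $\eta_q>0$ and $\kappa_q\ge0$, and suppose that $d_q\asymp d^{\eta_q}$ and
$r_q^2\asymp d^{\eta_q+\kappa_q}$. Set
\[
\xi=\max_q(\eta_q+\kappa_q),\qquad s_q=\xi-\kappa_q,\qquad \bfeta=(\eta_q)_{q\le Q},\qquad\bs=(s_q)_{q\le Q}.
\]
Thus $s_q\ge\eta_q$, with equality for at least one $q$. Moreover $\rho_q/d_q\asymp d^{-s_q}$, and
$B_\bk\asymp d^{\bfeta\cdot\bk}$ for fixed $\bk$. The target $f_*$ is now an arbitrary element of $L^2$.

\begin{theorem}[Products of spheres]\label{thm:general}
Fix $\gamma>0$, and let $\cQ=\{\bk:\bs\cdot\bk\le\gamma\}$ and $m(\gamma)=\min_{\bk\notin\cQ}\bs\cdot\bk$.
Let Assumption \ref{ass} hold at level $\ell=\max_{\bk\in\cQ}|\bk|$. If
$\omega_d(d^\gamma)\le n\le o_d(d^{m(\gamma)})$ and $0\le\lambda=O_d(1)$, then
\begin{equation}\label{eq:general}
\big|R_\KRR-\|f_*-\proj_\cQ f_*\|_{L^2}^2\big|\le\oP(1)\cdot(\|f_*\|_{L^2}^2+\tau^2).
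\end{equation}
\end{theorem}

This contains \cite[Theorem 5]{GMMM20}, which requires
$\omega_d(d^\gamma\log d)\le n\le O_d(d^{m(\gamma)-\delta})$ and a unique maximizer in the definition of
$\xi$. Indeed, the upper bounds on $h_d$ and $h_d'$ assumed there give Assumption \ref{ass}$(a)$. The
lower bounds on $h_d^{(j)}(0)$ are assumed there for $j\le\ell$ and for one
$j>\max_q\lceil\gamma/\eta_q\rceil\ge\ell$, which gives Assumption \ref{ass}$(b)$.

Both risk formulas come from the next statement.

\begin{proposition}\label{prop:main}
Let Assumption \ref{ass} hold at level $\ell$, and let $n\le d^C$ and $0\le\lambda=O_d(1)$. Let
$\cQ\subseteq\{\bk:|\bk|\le\ell\}$, which may depend on $d$, satisfy
\[
{\rm(i)}\ \max_{\bk\in\cQ}\frac{d^{\bfeta\cdot\bk}}n\to0,\qquad
{\rm(ii)}\ \max_{\bk\notin\cQ}\frac n{d^{\bs\cdot\bk}}\to0,\qquad
{\rm(iii)}\ \sum_{\bk\in\cQ}\frac{d^{\bs\cdot\bk}}n\|\proj_\bk f_*\|_{L^2}^2=o_d(1)\|f_*\|_{L^2}^2.
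\]
Then $\bH+\lambda\id_n$ is invertible with high probability, and
$\|\hat f-\proj_\cQ f_*\|_{L^2}\le\oP(1)(\|f_*\|_{L^2}+\tau)$. In particular, \eqref{eq:general} holds.
\end{proposition}

Theorem \ref{thm:general} follows at once, since in its setting
$\bfeta\cdot\bk\le\bs\cdot\bk\le\gamma$ on $\cQ$ and $\bs\cdot\bk\ge m(\gamma)$ outside $\cQ$.

\subsection{Connection with the main text: proof of Theorem \ref{thm:spiked}$(a)$}

In the spiked model $Q=2$, $\bfeta=(\eta,1)$, $s_1=\max(\eta,1-\kappa)$ and
$s_2=s_1+\kappa=\max(\eta+\kappa,1)$. In particular $\deff=d^{s_1}$. Set
\[
\alpha_\bk=d^{\bfeta\cdot\bk}/n,\qquad\beta_\bk=n/d^{\bs\cdot\bk},\qquad
\cQ=\{\bk:\ |\bk|\le\ell,\ \alpha_\bk\le\beta_\bk\}.
\]
We claim that $\min(\alpha_\bk,\beta_\bk)\to0$ whenever $|\bk|\le\ell$. There are three cases.
\begin{itemize}
\item If $k_2=0$, then $\alpha_\bk\le1/\beta_\bk\le\deff^\ell/n\to0$. In particular $\bk\in\cQ$ for
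large $d$.
\item If $\bfeta\cdot\bk<\bs\cdot\bk$, then $\alpha_\bk\beta_\bk\to0$.
\item Otherwise $k_2\ge1$ and $\bfeta\cdot\bk=\bs\cdot\bk$. This forces $\eta+\kappa\le1$, and also
$k_1=0$ if $\eta+\kappa<1$. Hence $\bs\cdot\bk\in\cA$, and $|\log\beta_\bk|\to\infty$ with
$\alpha_\bk=1/\beta_\bk$.
\end{itemize}
For $|\bk|>\ell$ we have $\beta_\bk\le n/\deff^{\ell+1}\to0$. Together with the claim, this gives (i)
and (ii). Finally, $\proj_\bk f_*=0$ unless $k_2=0$. The first case therefore gives (iii), and shows
that $f_*-\proj_\cQ f_*=\proj_{>\ell}f_*$. Proposition \ref{prop:main} now yields \eqref{eq:spiked}. \qed

\section{Proof of Proposition \ref{prop:main}}\label{app:proof}

\subsection{Preliminaries}

The following estimates are proved in Appendix \ref{app:eig}.

\begin{lemma}[Eigenvalues]\label{lem:eig}
Under Assumption \ref{ass}, $\lambda_\bk=O_d(d^{-\bs\cdot\bk})$ for each fixed $\bk$, and
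$\lambda_\bk\asymp d^{-\bs\cdot\bk}$ if $|\bk|\le\ell$ or $|\bk|=j_*$. For each $a>0$, there is a fixed
finite set of indices outside which $\lambda_\bk\le d^{-a}$ for all large $d$.
\end{lemma}

Write $\proj=\proj_\cQ$, and define
\[
g=\proj f_*,\qquad B=\sum_{\bk\in\cQ}B_\bk,\qquad b=\max_{\bk\notin\cQ}\lambda_\bk,\qquad
\mu=\lambda+\sum_{\bk\notin\cQ}\lambda_\bk B_\bk.
\]
By Lemma \ref{lem:eig}, conditions (i), (ii) and (iii) give, respectively,
\begin{equation}\label{eq:scales}
B=o_d(n),\qquad nb=o_d(1),\qquad\|g\|_\cH=o_d(\sqrt n)\|f_*\|_{L^2}.
\end{equation}
Also $\mu\asymp1$. Indeed $\mu\le\lambda+h_d(1)$, and if $s_q=\eta_q$, the index with $k_q=j_*$ and all
other entries zero lies outside $\cQ$ and has $\lambda_\bk B_\bk\asymp1$.

The residuals $e_i=y_i-g(\bx_i)$ satisfy
$\sigma^2:=\E e_i^2=\|f_*-g\|_{L^2}^2+\tau^2\le\|f_*\|_{L^2}^2+\tau^2$.

To treat all $\lambda\ge0$ as interpolation, we work in the Hilbert space $\cH\oplus\R^n$, with norm
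$\|\cdot\|$. For $F=(u,\bz)$ in this space, we write $F(\bx)=u(\bx)$ and $\|F\|_{L^2}=\|u\|_{L^2}$. With
$({\boldsymbol\delta}_i)$ the canonical basis of $\R^n$, set
\[
\phi_i=\big(\proj K(\bx_i,\cdot\,),\,0\big),\qquad
\psi_i=\big((\id-\proj)K(\bx_i,\cdot\,),\,\sqrt\lambda\,{\boldsymbol\delta}_i\big),\qquad
\cS_i={\rm span}(\psi_1,\dots,\psi_i).
\]
Then $\phi_i\perp\psi_j$ for all $i,j$, we have $\|\psi_i\|^2=\mu$, and the vectors $\phi_i+\psi_i$ have
Gram matrix $\bH+\lambda\id_n$. The reproducing property and the formula for $\|\cdot\|_\cH$ give
\begin{equation}\label{eq:high}
\<F,\psi_i\>=F(\bx_i)\quad\text{for }F\in\cS_{i-1},\qquad\qquad
\|F\|_{L^2}^2\le b\|F\|^2\quad\text{for }F\in\cS_n.
\end{equation}

\subsection{Proof of Proposition \ref{prop:main}: main argument}

The two ingredients are as follows. Neither uses conditions (i) or (iii).

\begin{lemma}[Interpolating the residuals]\label{lem:absorb}
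With high probability, $\psi_1,\dots,\psi_n$ are linearly independent. Let $W\in\cS_n$ solve
$\<W,\psi_i\>=e_i$ for all $i\le n$, and let $T=\mu^{-1}\sum_ie_i\psi_i$. Then
\[
\|W\|=\OP(\sigma\sqrt n),\qquad\|W-T\|=\oP(\sigma\sqrt n).
\]
\end{lemma}

\begin{lemma}[Vectors orthogonal to the sample]\label{lem:null}
There is a random variable $\Gamma=\OP(n^{-1/2})$ such that $\|U\|_{L^2}\le\Gamma\|U\|$ for every $U$
orthogonal to all the $\phi_i+\psi_i$.
\end{lemma}

If the $\psi_i$ are linearly independent, so are the $\phi_i+\psi_i$, and $\bH+\lambda\id_n$ is
invertible. By \eqref{eq:krr}, the vector $\hat F=\sum_i\hat a_i(\phi_i+\psi_i)$ has first component
$\hat f$ and satisfies $\<\hat F,\phi_i+\psi_i\>=y_i$. The vector $(g,0)+W$ satisfies the same
equations. Hence
\[
U=(u,\bz):=(g,0)+W-\hat F
\]
is orthogonal to every $\phi_i+\psi_i$, and in particular to $\hat F$. Therefore
\begin{equation}\label{eq:energy}
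\|U\|^2=\<U,(g,0)\>+\<U,W-T\>+\<U,T\>.
\end{equation}
For the last term, we use $\<U,\psi_i\>=-\<U,\phi_i\>=-(\proj u)(\bx_i)$ to write
\[
\mu\<U,T\>=-\<u,v\>_{L^2},\qquad v=\sum_{i=1}^ne_i\sum_{\bk\in\cQ}\Pi_\bk(\bx_i,\cdot\,).
\]
The $n$ summands of $v$ are i.i.d.\ with mean $\proj(f_*-g)=0$, so $\E\|v\|_{L^2}^2=nB\sigma^2$. Apply
Cauchy--Schwarz to each term of \eqref{eq:energy}, with $\|u\|_{L^2}\le\Gamma\|U\|$ in the last one.
Using \eqref{eq:scales}, we get
\[
\|U\|\le\|g\|_\cH+\|W-T\|+\Gamma\|v\|_{L^2}/\mu=\oP(\sqrt n)(\|f_*\|_{L^2}+\tau).
\]
Since $\hat f-g$ is the first component of $W-U$,
\[
\|\hat f-g\|_{L^2}\le\sqrt b\,\|W\|+\Gamma\|U\|=\oP(1)(\|f_*\|_{L^2}+\tau).
\]
Expanding $R_\KRR=\|(f_*-g)-(\hat f-g)\|_{L^2}^2$ gives \eqref{eq:general}. \qed

\subsection{Proof of Lemma \ref{lem:absorb}}

\noindent\textbf{Step 1. Each $\psi_i$ is almost orthogonal to its predecessors.}

Let $\pi_i$ be the projection of $\psi_i$ onto $\cS_{i-1}$. Condition on the first $i-1$ samples, and
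choose an orthonormal basis $(E_j)$ of $\cS_{i-1}$. By \eqref{eq:high},
$\|\pi_i\|^2=\sum_jE_j(\bx_i)^2$ has conditional mean at most $nb$. The same formula shows that
$\|\pi_i\|$ is the norm of the projection of $(K(\bx_i,\cdot\,),0)$ onto $\cS_{i-1}$. It is thus a
Lipschitz function of $\bx_i$, because by Assumption \ref{ass}$(a)$,
\[
\|K(\bx,\cdot\,)-K(\bx',\cdot\,)\|_\cH^2=2h_d(1)-2h_d(\<\bx,\bx'\>/R^2)\le C\|\bx-\bx'\|_2^2/R^2.
\]
Let $\theta=\sqrt{nb}+d_{\min}^{-1/4}=o_d(1)$, and let $\cE_i$ be the event that $\|\pi_j\|\le\theta$
for all $j\le i$. By \eqref{eq:levy} and a union bound,
$\P(\cE_n^c)\le n\exp(-c\sqrt{d_{\min}})\to0$. On $\cE_i$,
\[
\|\psi_j-\pi_j\|^2\ge\mu':=\mu-\theta^2=(1-o_d(1))\mu\qquad\text{for all }j\le i.
\]
In particular, for large $d$, the vectors $\psi_1,\dots,\psi_i$ are linearly independent on $\cE_i$.

\medskip\noindent\textbf{Step 2. The vectors $W$ and $T$ obey the same recursion.}

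On $\cE_i$, let $W_i\in\cS_i$ solve $\<W_i,\psi_j\>=e_j$ for $j\le i$. Outside $\cE_i$, set $W_i=0$. Let
$T_i=\mu^{-1}\sum_{j\le i}e_j\psi_j$, and $W_0=T_0=0$. By \eqref{eq:high}, on $\cE_i$ we have
\[
W_i=W_{i-1}+\big(e_i-W_{i-1}(\bx_i)\big)\frac{\psi_i-\pi_i}{\|\psi_i-\pi_i\|^2},
\]
and the two summands are orthogonal. Also
$\|T_i\|^2=\|T_{i-1}\|^2+(e_i^2+2e_iT_{i-1}(\bx_i))/\mu$. Hence both $F_i=W_i$ and $F_i=T_i$ satisfy, on
the whole probability space,
\begin{equation}\label{eq:recursion}
\|F_i\|^2\le\|F_{i-1}\|^2+(|e_i|+|p_i|)^2/\mu',\qquad p_i:=F_{i-1}(\bx_i).
\end{equation}

\noindent\textbf{Step 3. Solving the recursion.}

Let $\be=(e_i)_{i\le n}$ and $\bp=(p_i)_{i\le n}$. Summing \eqref{eq:recursion} gives
\begin{equation}\label{eq:summed}
\max_{i\le n}\|F_i\|^2\le(\|\be\|_2+\|\bp\|_2)^2/\mu'.
\end{equation}
Since $\bx_i$ is independent of $F_{i-1}$, we have
$\E p_i^2=\E\|F_{i-1}\|_{L^2}^2\le b\,\E\|F_{i-1}\|^2$. These moments are finite, by induction in
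\eqref{eq:recursion}. Summing over $i$ and inserting \eqref{eq:summed},
\[
\E\|\bp\|_2^2\le\frac{2nb}{\mu'}\big(n\sigma^2+\E\|\bp\|_2^2\big).
\]
As $nb\to0$, this gives $\E\|\bp\|_2^2=o_d(n\sigma^2)$, while $\E\|\be\|_2^2=n\sigma^2$. So, by
\eqref{eq:summed}, both $\|W_n\|^2$ and $\|T\|^2$ are at most $\|\be\|_2^2/\mu+\oP(n\sigma^2)$. On
$\cE_n$ we have $W=W_n$, which proves the bound on $\|W\|$. We also have $\<W,T\>=\|\be\|_2^2/\mu$, and
therefore
\[
\|W-T\|^2=\|W\|^2+\|T\|^2-2\|\be\|_2^2/\mu=\oP(n\sigma^2).\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma \ref{lem:null}}

Let $Z=\OP(n^{-1/2})$ be the supremum in \eqref{eq:rademacher}. Take a unit vector $U=(u,\bz)$
orthogonal to all the $\phi_i+\psi_i$. This means that $u(\bx_i)=-\sqrt\lambda\,z_i$ for all $i$, so
$\|u\|_{L^1}\le Z+\sqrt{\lambda/n}$. Moreover $\|u-\proj u\|_{L^1}\le\|u-\proj u\|_{L^2}\le\sqrt b$.
Applying \eqref{eq:hyper} to $\proj u$, we obtain
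\[
\|u\|_{L^2}\le C\|\proj u\|_{L^1}+\sqrt b\le C\big(Z+\sqrt{\lambda/n}+\sqrt b\big)+\sqrt b=:\Gamma.
\]
Since $\lambda=O_d(1)$ and $nb\to0$, we have $\Gamma=\OP(n^{-1/2})$. \qed

\section{Eigenvalues of the kernel}\label{app:eig}

As in \cite{GMMM20}, the eigenvalues come from Rodrigues' formula. We first record a regularity
property. It is obvious for a fixed smooth $h$, and is included to cover kernels that depend on $d$ or
are not assumed smooth.

\begin{lemma}\label{lem:smooth}
Let $K$ be continuous and positive semidefinite, and fix $j\ge0$. If $d_{\min}\ge2j+4$, then $h_d$ is
of class $C^j$ on $[-1/2,1/2]$, and its derivatives of order at most $j$ are bounded there by
$C_jh_d(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Let $m=2j+4$. Restrict $K$ to the points $(r_1\bu,\dots,r_Q\bu)$, where $\bu\in\S^{m-1}(1)$ is padded with
zeros. This shows that $h_d(\<\bu,\bu'\>)$ is positive semidefinite on $\S^{m-1}(1)$. By
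\eqref{eq:mercer} for this single sphere, $h_d=\sum_ka_kG^{(m)}_k$ with $a_k\ge0$ and
$\sum_ka_k=h_d(1)$. It therefore suffices to bound the derivatives of $G^{(m)}_k$ uniformly in $k$.

For $|t|\le1/2$, the function $w(t)=t+{\rm i}\,\zeta\sqrt{1-t^2}$ has bounded derivatives of each
order, and $|w|^2\le1-\frac34(1-\zeta^2)$. Hence the derivatives of $w^k$ of order at most $j$ are
bounded by
\[
C_j(1+k)^je^{-3k(1-\zeta^2)/8}\le C_j'(1-\zeta^2)^{-j}.
\]
The density of $\nu_{m-1}$ is proportional to $(1-\zeta^2)^j$, so the claim follows from
\eqref{eq:laplace}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eig}]
Fix $\bk$, and fix a smooth function $\chi$ supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$.
By \eqref{eq:levy} and $|h_d|\le h_d(1)$, replacing $h_d$ by $\chi h_d$ in the formula for
$\lambda_\bk$ changes it by $O_d(e^{-cd_{\min}})$. Applying \eqref{eq:rodrigues} in each variable then
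gives
\[
\lambda_\bk=(1+o_d(1))\prod_q\Big(\frac{\rho_q}{d_q}\Big)^{k_q}\cdot
\E\Big[(\chi h_d)^{(|\bk|)}\Big(\sum_q\rho_qt_q'\Big)\Big]+O_d(e^{-cd_{\min}}),
\qquad t_q'\sim\nu_{d_q+2k_q}.
\]
By Lemma \ref{lem:smooth}, $(\chi h_d)^{(|\bk|)}$ is bounded and Lipschitz, uniformly in $d$. Since
$\E|t_q'|\le d_q^{-1/2}$, the expectation equals $h_d^{(|\bk|)}(0)+o_d(1)$. The first two claims follow
from $\rho_q/d_q\asymp d^{-s_q}$ and Assumption \ref{ass}$(b)$. For the last one, if some $k_q\ge M$,
then $\lambda_\bk\le h_d(1)/B_\bk\le C_Md_{\min}^{-M}$. It suffices to take $M$ large.
\end{proof}

\section{Proof of Theorem \ref{thm:spiked}$(b)$}\label{app:peak}

Pass to a subsequence along which $n\asymp d^a$ for some $a\in\cA$. By the definition of $\cA$, there is
an index $\bk$ with $\bfeta\cdot\bk=\bs\cdot\bk=a$. Since $s_1|\bk|\le a<s_1(\ell+1)$, we have
$|\bk|\le\ell$. Thus $B_\bk\asymp n$ and, by Lemma \ref{lem:eig}, $\lambda_\bk\asymp1/n$.

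The set of all indices of total degree at most $\ell$ satisfies condition (ii). By Lemma
\ref{lem:absorb}, the matrix $\bA=\bH+\lambda\id_n$ is therefore invertible with high probability. Let
$\bG=(\Pi_\bk(\bx_i,\bx_j))_{i,j\le n}\succeq0$. For $f_*=0$ and $\tau=1$, the vector $\by$ is standard
Gaussian and independent of the covariates, and
\[
R_\KRR\ge\|\proj_\bk\hat f\|_{L^2}^2=\lambda_\bk^2\,\by^{\sf T}\bA^{-1}\bG\bA^{-1}\by=:Y.
\]
Apply Jensen's inequality to $t\mapsto t^{-2}$ in an eigenbasis of $\bA$, with weights given by the
diagonal entries of $\bG/\Tr\,\bG$ in that basis. This gives
\[
\E_\by Y=\lambda_\bk^2\,\Tr(\bG\bA^{-2})\ge\lambda_\bk^2\,\frac{(\Tr\,\bG)^3}{(\Tr(\bG\bA))^2}.
\]
Here $\Tr\,\bG=nB_\bk\asymp n^2$, and
\[
\E\,\Tr(\bG\bA)=nB_\bk(h_d(1)+\lambda)+n(n-1)\lambda_\bk B_\bk=O_d(n^2).
\]
By Markov's inequality, $\E_\by Y\ge c$ with probability at least $1/2$ for large $d$. A nonnegative
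Gaussian quadratic form satisfies $\E_\by Y^2\le3(\E_\by Y)^2$, so the Paley--Zygmund inequality gives
$\P_\by(Y\ge\E_\by Y/2)\ge1/12$. Hence $\P(R_\KRR\ge c/2)\ge1/24$ along the subsequence, and
\eqref{eq:spiked} fails. \qed

\end{document}
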